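# Learning Mixtures of Ising Models of Unbounded Degree in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Ising model of bounded $\ell_1$-width can be learned in polynomial time, on any graph and at any temperature. This paper studies the same question for a mixture of $K$ such models with hidden labels. There are two obstacles: (i) a local field may involve all $n$ spins, so it can be neither enumerated nor eliminated by a fixed-degree polynomial identity, and (ii) the components need not be identifiable, and candidate models cannot in general be sampled or normalized efficiently. We give an algorithm that outputs a mixture of $K$ Ising models within total variation distance $\varepsilon$ of the target in time $(n/\varepsilon)^{O(1)}$. The exponent depends on $K$, the width, the smallest mixing weight, and the clique number of the graph of couplings on which the components *disagree*. That graph is unknown and may be as dense as a complete bipartite graph. Shared couplings may form any graph. No separation, rank, degree or correlation-decay condition is needed. The main step is a forecaster, trained only against polynomial tests of fixed degree, that predicts a local field of the hidden component to any inverse-polynomial accuracy.

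## 1 Introduction

The Ising model is the basic model of pairwise dependence among binary variables. Data pooled from several populations are often better described by a mixture of Ising models, in which an unobserved label selects the fields and couplings.

Efficient algorithms are known at two extremes. With one component, it suffices that the total interaction strength at each vertex, called the *width*, is bounded [1, 2]. With no interactions, any fixed number of components can be learned without separation assumptions [3, 4]. To our knowledge, it has been open whether polynomial time is possible when a hidden label and interactions of unbounded degree are both present, even for two equally weighted components on bipartite graphs.

The first difficulty is the nonlinearity. The conditional mean of a spin is $\tanh\theta(x)$, where the local field $\theta$ is an affine function of the other spins. For one model, finding $\theta$ is a convex problem. In a mixture convexity is lost, and a dense $\theta$ cannot be guessed. Approximating $\tanh$ to accuracy $1/\mathrm{poly}(n)$ takes polynomials of nearly logarithmic degree, which have quasi-polynomially many coefficients. The second difficulty is choosing among candidate mixtures. Standard selection procedures sample from the candidates, which can be intractable at low temperature.

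We resolve the question when the mixing weights are bounded below and the couplings that vary across components contain no large clique. Our contributions are the following.

- **Algorithm:** We learn every such mixture properly, in total variation, in polynomial time (Theorem 3).
- **Forecasting:** We show that polynomial tests whose degree does not depend on the accuracy force a forecaster to predict a hidden local field almost exactly (Theorem 2).
- **Local separation:** After fixing a bounded number of spins, the components of any bounded-width mixture can be merged or told apart on a block of bounded size (Lemma 2).
- **Certification:** Matching the conditional distributions of all blocks of bounded size certifies closeness in total variation, after a simple reweighting (Theorem 1).

The last two results need no assumption on the graphs or the weights. The closest literature falls into three groups.

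**Learning a single Ising model.** Bresler [5] learned bounded-degree models without correlation decay, and Vuffray et al. [6] introduced interaction screening. Klivans and Meka [1] and Wu, Sanghavi and Dimakis [2] treat bounded width. We use the reweighting of [6] to remove shared couplings, and the logistic regression of [2] once a component has been isolated.

**Learning discrete mixtures.** Feldman, O'Donnell and Servedio [3] learn mixtures of $K$ product distributions in time $(n/\varepsilon)^{O(K^3)}$. Chen and Moitra [4] improve the exponent to $O(K^2)$ and show that it must grow with $K$ for statistical query algorithms. From these papers we take the ideas of guessing parameters on a few coordinates and of conditioning until components merge. Anandkumar, Hsu, Huang and Kakade [7] learn tree approximations to mixtures of graphical models. They require rank conditions, a variable that is independent of the others given the label, and either small separators or small local separators with correlation decay. Gordon et al. [8] study mixtures of Bayesian networks on a known graph, and Sood and Shah [9] study mixtures of exponential families.

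**Calibration and list decoding.** Our forecaster is trained by the minimax method for online multicalibration [10, 11]. The new ingredients are the form of the forecasts and the determinant argument that makes them accurate. We turn forecasts into coefficients by a prefix search in the manner of Goldreich and Levin [12].

## 2 Preliminaries and definitions

### 2.1 Mixture model

Let $n\ge2$. A *Hamiltonian* on $\{\pm1\}^n$ is a polynomial
$$H(x)=c+\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j .$$
Its *local field* at $i$ is $\theta_i(x)=h_i+\sum_{j\ne i}J_{ij}x_j$, where $J_{ji}=J_{ij}$. Its *width* is $\max_i\|\theta_i\|_1$, where $\|\cdot\|_1$ of a polynomial is the sum of its absolute coefficients. We observe independent samples from
$$P=\sum_{k=1}^K\pi_kP_k,\qquad P_k\propto e^{H_k},$$
where each $H_k$ has width at most $\lambda$. We write $L$ for the hidden label, and $J_{k,ij}$ and $\theta_{k,i}$ for the couplings and local fields of $H_k$.

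Let $x^j$ denote $x$ with spin $j$ flipped. A flip changes each $P_k$, and hence $P$, by a factor of at most $e^{2\lambda}$. Under any of these distributions, therefore, a spin takes each value with probability at least $p_0=1/(1+e^{2\lambda})$ given any set of other spins.

When a block of spins is understood, we write $x=(y,z)$, with $y$ inside the block and $z$ outside. For a function $F$ we put $F(z)=\sum_yF(y,z)$ and, if $F$ is positive, $F(y\mid z)=F(y,z)/F(z)$.

**Definition 1 (Disagreement graph).** The graph $\Delta$ on $[n]$ contains the edge $ij$ if $J_{k,ij}\neq J_{l,ij}$ for some $k,l$.

**Assumption 1.** Every clique of $\Delta$ has at most $\omega$ vertices, and $\pi_k\ge\pi_*$ for all $k$.

Components that share arbitrary couplings and differ in their external fields have $\omega=1$. Components on a common bipartite graph have $\omega\le2$. By Ramsey's theorem, $\omega$ is also bounded whenever each component has its own graph of bounded clique number. This includes planar, triangle-free and bounded-degeneracy graphs.

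### 2.2 Learning objective

The components cannot always be recovered. If $g$ is linear in $x_2,\dots,x_n$, then
$$e^{(1+x_1)g}+e^{(1-x_1)g}=1+e^{2g},$$
so a mixture of two stars can equal a mixture of two product distributions. Our objective is thus to output weights and Hamiltonians whose mixture is close to $P$ in total variation. As with a single Ising model, the output is a list of parameters rather than a sampler.

Throughout, $K,\lambda,\omega,\pi_*$ are fixed and known. The words *bounded* and *polynomial* and the symbols $O(\cdot)$ and $\lesssim$ hide dependence on them. To *guess* an object means to enumerate polynomially many possibilities, with real numbers taken from a grid.

## 3 Local structure of a mixture of Ising models

The results of this section do not use Assumption 1. We begin with an exact statement.

**Definition 2 (Separated pair).** Hamiltonians $H,H'$ are *$N$-separated* if $H-H'$ is nonconstant and has $N$ monomials of its top degree with pairwise disjoint supports.

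**Lemma 1 (Linear independence).** For every $m$ there is an $N_m$ such that, if $H_1,\dots,H_m$ are pairwise $N_m$-separated, then $e^{H_1},\dots,e^{H_m}$ are linearly independent on the cube.

If a pair is not separated, fixing a few spins lowers the degree of its difference. Repeating this gives a quantitative statement with no separation hypothesis.

**Lemma 2 (Local separation).** Let $H_1,\dots,H_m$ be Hamiltonians and let $E\subseteq[n]$. There is a constant $C$, depending only on $m$ and on bounds for the width and $|E|$, such that the following holds for every $0<\zeta\le1/n$.

The cube has a partition into subcubes, each fixing all spins of $E$, in which at most $C$ distinct spins are ever fixed. Each subcube $\Lambda$ has a block $U$ of at most $C$ free spins and a partition of $[m]$ into classes, with two properties.

1. **Merging:** If $l,l'$ are in the same class, then $H_l-H_{l'}$ is within $\zeta$ of a constant on $\Lambda$.
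2. **Isolation:** Let $p_l(\cdot\mid z)$ be the conditional distribution of $e^{H_l}$ on $U$. For every class $\mathcal C$ and every $z$ consistent with $\Lambda$, there is a function $g_z:\{\pm1\}^U\to[-\zeta^{-C},\zeta^{-C}]$ with
$$\Big|\sum_y g_z(y)\,p_l(y\mid z)-\mathbf 1\{l\in\mathcal C\}\Big|\le\zeta\qquad\text{for all } l .$$

Applying Lemma 2 to the true and candidate components together gives a certificate that involves no partition function.

**Theorem 1 (Local certificate).** Let $F=F_1+\dots+F_K$, where each $\log F_k$ is a Hamiltonian of width at most $\lambda+1$. Let $\hat P_k$ be the distribution proportional to $F_k$, and let $\hat\pi_k=\mathbb E_P[F_k/F]$. There is a constant $C=C(K,\lambda)$ such that, for $0<\zeta\le 1/n$, if
$$\sum_{y,z}\big|P(y,z)-P(z)F(y\mid z)\big|\le\zeta^{C+1}\tag{1}$$
for every block of at most $C$ spins, then $d_{\rm TV}\big(P,\sum_k\hat\pi_k\hat P_k\big)=O(\zeta)$.

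## 4 Learning algorithm and its analysis

### 4.1 Forecasting, decoding and assembling

Lemma 2 lets us isolate a component once we know the local fields on a few vertices. The first two steps find candidates for these fields, and the last two build and select a mixture.

**Step 1: Forecasting local fields.** Let $s=K^2(K+1)^K$. For each set $S$ of $s$ spins, arrange $S$ as a tree of blocks with levels $0,\dots,K$. The root is $S$, each nonleaf block splits into $K+1$ equal children, and each leaf has $K^2$ spins. Guess a quadratic form $\hat Q(y)$ for the couplings inside $S$.

A *forecast* $f$ assigns a unit vector $(u_i,v_i)\in\mathbb C^2$ to each $i\in S$. For a block $B$ put
$$r_B(y)=\prod_{i\in B}(u_iy_i-v_i).$$
Train a randomized map $z\mapsto f$ such that
$$\Big|\mathbb E\big[\tau(f)\,z^A\,e^{-\hat Q(y)}\,r_B(y)\overline{r_{B'}(y)}\big]\Big|\le3\xi\tag{2}$$
for all distinct siblings $B,B'$, all monomials $z^A$ of degree at most $d$, and all complex functions $\tau$ with $|\tau|\le1$. The degree $d$ depends only on $K$ and $\lambda$, and $\xi$ is polynomially small.

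Let $b_i^\circ\in[-\lambda,\lambda]$ minimize $|u_i\tanh(\cdot)-v_i|$. The resulting predictor of the local field at $i$ is
$$b_i(x)=b_i^\circ+\sum_{j\in S\setminus\{i\}}\hat Q_{ij}x_j .$$

**Step 2: Decoding.** For each predictor, list affine functions that may agree with it on a constant fraction of $P$.

**Step 3: Assembling candidates.** Guess the objects of Lemma 2, taking the local fields on its blocks from the lists. Use the functions $g_z$ to estimate expectations under each component, and fit each component by logistic regression. Each guess gives an unnormalized candidate $F=\sum_kF_k$.

**Step 4: Selecting.** Choose the candidate that minimizes an estimate of
$$\sum_{|U|\le C}\mathbb E_P\big[-\log F(x_U\mid x_{[n]\setminus U})\big].\tag{3}$$
Output its components, with estimates of the weights $\mathbb E_P[F_k/F]$.

### 4.2 Guarantees of the algorithm

Each guarantee below holds with probability $1-\delta$, at a cost polynomial in $\log(1/\delta)$. We first show that Step 1 is accurate, although its tests have fixed degree.

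**Theorem 2 (Accurate forecasts).** Let $S$ be an independent set of $\Delta$ of size $s$, and let $0<\eta<1/2$. For a suitable $\xi=\eta^{O(1)}$, Step 1 runs in time $(n/\eta)^{O(1)}$. For one of its guesses $\hat Q$, every component $k$ has a vertex $i\in S$ with
$$\Pr_{x\sim P}\big[\,|b_i(x)-\theta_{k,i}(x)|\le\eta\,\big]\ge\frac{\pi_*}{2s}.$$

The idea is that $K+1$ pairwise orthogonal vectors in $\mathbb C^K$ cannot all be nonzero. Condition (2) gives orthogonality only on average over $z$, and minors turn it into the smallness of a nonnegative quantity. That argument tolerates a constant *relative* error in approximating $u_i\tanh(\cdot)-v_i$, which is why a fixed degree suffices.

The next two lemmas cover Steps 2 and 3.

**Lemma 3 (Decoding).** Fix $\alpha>0$. Given samples from $P$ and query access to a randomized predictor $b$, one can compute a list of affine functions in time $(n/\eta)^{O(1)}$, where the exponent also depends on $\alpha$. If $\theta$ is affine, $\|\theta\|_1\le\lambda$ and $\Pr[|b(x)-\theta(x)|\le\eta]\ge\alpha$, then the list contains a $\hat\theta$ with $\|\hat\theta-\theta\|_1=O(n\eta)$.

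**Lemma 4 (Assembly).** For $0<\sigma<1/2$ there is an $\eta'=(\sigma/n)^{O(1)}$ with the following property. Suppose a list of polynomial size contains an $\eta'$-approximation, in $\|\cdot\|_1$, of $\theta_{k,i}$ for all $k$ and all $i$ outside a set $E$ of bounded size. Then Step 3 produces, in time $(n/\sigma)^{O(1)}$, candidates of width at most $\lambda+1$, one of which satisfies $|\log F-\log P|\le\sigma$ everywhere.

Together with Theorem 1, these give the main result.

**Theorem 3 (Polynomial-time learning).** Fix $K,\lambda,\omega,\pi_*$, and let $0<\varepsilon<1$. For every mixture of $K$ Ising models of width at most $\lambda$ that satisfies Assumption 1, the algorithm uses $(n/\varepsilon)^{O(1)}$ samples and time. With probability at least $0.99$, it outputs a mixture $\hat P$ of $K$ Ising models with $d_{\rm TV}(P,\hat P)\le\varepsilon$.

## 5 Conclusion

Mixtures of bounded-width Ising models that satisfy Assumption 1 can be learned properly in polynomial time, with unbounded degrees, at any temperature, and without separation. The exponent is very large, and the algorithm is not practical.

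We have not removed either part of Assumption 1. The clique bound is used only to find blocks on which all components have the same couplings. The weight bound enters the exponent through Lemma 3. Whether polynomial time is possible with arbitrary disagreement graphs, or with inverse-polynomial weights, remains open.

# Appendices

## A Auxiliary results

**Fact 1 (Hedge [13]).** For any sequence of bounded gain vectors $g_1,\dots,g_R\in\mathbb R^N$, Hedge chooses distributions $w_t$ online such that $\max_e\sum_tg_t(e)\le\sum_t\langle w_t,g_t\rangle+O(\sqrt{R\log N})$.

**Fact 2 (Erdős [14]).** If $|c_1|,\dots,|c_q|>\ell$, then the fraction of subsets whose sum lies in a given closed interval of length $\ell$ is at most $\binom q{\lfloor q/2\rfloor}2^{-q}\le(q+1)^{-1/2}$.

**Fact 3 (Natarajan [15]).** A family in $[M]^n$ *shatters* $T$ if one can choose two values at each coordinate of $T$ so that all $2^{|T|}$ combinations occur in the family. A family that shatters no set of size $t$ has at most $(nM^2)^t$ members.

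**Fact 4 (Łojasiewicz [16, Corollary 2.6.7]).** Let $G,g$ be continuous semialgebraic functions on a compact semialgebraic set. If $G=0$ implies $g=0$, then $|g|^N\le c|G|$ for some constants $N,c$.

**Fact 5 ([17, Theorem I.7.2]).** A complex projective variety of dimension $q$ meets the intersection of any $q$ hyperplanes. In particular, any $q$ equations that are homogeneous linear in each of $q$ vectors in $\mathbb C^2$ have a solution in which all the vectors are nonzero.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

We use induction on $m$, with $N_1=1$. Let $m\ge2$.

A *kit* is a set of variables formed from the supports of $N_{m-1}$ disjoint top-degree monomials of each difference $H_l-H_{l'}$. It has at most $m^2N_{m-1}$ variables. Giving arbitrary real values to the variables outside a kit leaves these monomials unchanged. Hence, on the cube of a kit, any $m-1$ of the exponentials are independent and no two are proportional. A dependency among all $m$ is therefore unique up to scale and has no zero coefficient. We take $N_m$ large enough that the boundedly many kits below can be chosen greedily.

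Suppose the exponentials are dependent. Let $U$ be a union of $m^3+2$ disjoint kits, write $y=x_U$, and set
$$\phi_l(y;z)=\exp\big(H_l(y,z)-H_l(0,z)\big).$$
The Gram determinant $G(z)$ of the functions $\phi_l(\cdot\,;z)$ vanishes on the cube. It is a linear combination of $M\le m!\,2^{m|U|}$ functions of the form $e^{v\cdot z}$.

**Most outside variables can be made real.** Let $e(z)\in\mathbb R^M$ list these functions. For a set $I$ of outside variables, let $V_I$ be the span of $e(z)$ over the sign vectors $z$ that equal $1$ off $I$. Starting from $I=\emptyset$, add a variable whenever this increases the dimension. The process ends with $|I|<M$.

Take $j\notin U\cup I$. Flipping $z_j$ multiplies $e(z)$ by a positive diagonal matrix $D$, and $DV_I\subseteq V_I$. Every real power of $D$ is a polynomial in $D$, so it also preserves $V_I$. The linear functional that defines $G$ vanishes on $V_I$. Thus $G=0$ when $z_j=1+t$, for any real $t$, and all other outside variables equal $1$.

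**Such a variable couples to $U$ identically in all components.** Along this line,
$$\phi_l=\psi_l(y)\exp\Big(t\sum_{i\in U}J_{l,ij}y_i\Big)$$
with $\psi_l>0$ independent of $t$. For every $t$ there is a dependency $\sum_lc_l(t)\phi_l=0$.

For $X\subseteq U$ put $\mathrm{sp}(X)=\sum_{i\in X}\max_{l,l'}|J_{l,ij}-J_{l',ij}|$, and let $W$ be the kit in $U$ that minimizes $\mathrm{sp}$. Fix signs $u$ on $U\setminus W$. The numbers
$$\tilde c_l=c_l(t)\exp\Big(t\sum_{i\in U\setminus W}J_{l,ij}u_i\Big)$$
form a dependency among the functions $\psi_l(y_W,u)\exp\big(t\sum_{i\in W}(J_{l,ij}-J_{1,ij})y_i\big)$ of $y_W$.

Fix $l\ne l'$, and choose $m-1$ points at which the minor omitting function $l'$ is nonzero for $t=0$. This minor is a real exponential sum in $t$, so it is nonzero for all large $t$. By Cramer's rule, $\tilde c_l/\tilde c_{l'}$ is then a ratio of two nonzero exponential sums whose frequencies are at most $m\,\mathrm{sp}(W)$ in absolute value. Hence
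$$\limsup_{t\to\infty}\ t^{-1}\big|\log|\tilde c_l/\tilde c_{l'}|\big|\le2m\,\mathrm{sp}(W).$$
Apply this to $u_i=\operatorname{sign}(J_{l,ij}-J_{l',ij})$ and to $-u$, and subtract. We obtain
$$\sum_{i\in U\setminus W}|J_{l,ij}-J_{l',ij}|\le2m\,\mathrm{sp}(W).$$
Summing over pairs gives $\mathrm{sp}(U\setminus W)\le m^3\mathrm{sp}(W)$. The choice of $W$ gives $\mathrm{sp}(U\setminus W)\ge(m^3+1)\mathrm{sp}(W)$. Therefore $\mathrm{sp}(U)=0$.

**Contradiction.** Choose a kit $W'$ disjoint from $U\cup I$, and set all variables outside $U\cup W'$ to $1$. The couplings between $U$ and $W'$ are common to all components. After dividing them out, $e^{H_l}$ becomes a product $A_l(x_U)B_l(x_{W'})$, and the original dependency reads $\sum_lc_lA_l(x_U)B_l=0$. The dependency among the $B_l$ is unique up to scale and has no zero coefficient, so $A_1/A_2$ is constant. This is impossible because $U$ contains a kit. ∎

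### B.2 Proof of Lemma 2

Let $N=\max_{m'\le m}N_{m'}$. For a large constant $D$, put $\gamma_{2m}=\zeta$ and $\gamma_{r-1}=\gamma_r^D$. We grow a decision tree that first branches on $E$. Each node carries modified Hamiltonians $H'_l$ on its subcube, initially the restrictions of the $H_l$.

Consider a node at which $r-1$ modifications have been made. Suppose some nonconstant difference $H'_l-H'_{l'}$ lacks $N$ disjoint top-degree monomials with coefficients at least $\gamma_r$ in absolute value. Take a maximal disjoint family of such monomials, and branch on its fewer than $2N$ variables. In each child, all remaining coefficients of that degree in the difference are smaller than $\gamma_r$. We remove them as follows.

- If the degree was two, subtract the remaining quadratic part of the difference from every Hamiltonian that had the same quadratic part as $H'_l$.
- If the degree was one, subtract the remaining linear part of the difference from every Hamiltonian that differed from $H'_l$ by a constant.

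The number of distinct quadratic parts plus the number of distinct nonconstant parts decreases. So each branch has at most $2m-2$ modifications, and the tree has bounded size.

Consider a leaf reached after $r-1$ modifications. Restriction does not increase the $\ell_1$-norm of a polynomial, so on this leaf
$$\|H_l-H'_l\|_1\le2mn^2\gamma_{r-1}.\tag{4}$$
Put $l,l'$ in one class when $H'_l-H'_{l'}$ is constant. Every two classes have $N$ disjoint top-degree *witness* monomials whose coefficients differ by at least $\gamma_r$. Let $U$ be the union of their supports. If there is only one class, take $U=\emptyset$ and $g_z=1$.

Fix $z$. The class Hamiltonians on $U$ have bounded nonconstant coefficients and retain their witnesses. Regard the exponentials of these coefficients as variables in a compact box. Impose equality of the quadratic parts for each pair whose witnesses are linear.

On this compact semialgebraic set, the Gram determinant $G$ of the conditional distributions on $U$ is continuous and semialgebraic. By Lemma 1, it vanishes only if some witness has equal coefficients in its two classes. Apply Fact 4, with $g$ the product over witnesses of the differences of exponentiated coefficients. There are boundedly many arrangements of witnesses, and $\gamma_r\le1/2$. Hence $G\ge\gamma_r^{O(1)}$ at our point, and the dual basis of the conditional distributions has entries at most $\gamma_r^{-C_0}$ in absolute value. The constant $C_0$ does not depend on $D$.

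Let $g_z$ be the dual vector of the class $\mathcal C$. By (4), the errors in both parts of the lemma are $O(mn^2\gamma_r^{D-C_0})$. Since $\gamma_r\le\zeta\le1/n$, this is at most $\zeta$ for large $D$. Finally, $\gamma_r^{-C_0}\le\zeta^{-C_0D^{2m}}$. ∎

### B.3 Proof of Theorem 1

In this proof, $\|\cdot\|$ is the sum of absolute values over the cube. Apply Lemma 2 to the logarithms of the $2K$ functions $\pi_lP_l$ and $F_l$, with $E=\emptyset$. Put $\mu_k=PF_k/F$. Since $P=\sum_k\mu_k$, it suffices to show that $\|\mu_k-\hat\pi_k\hat P_k\|=O(\zeta)$ for each $k$.

**Within a subcube.** Fix $\Lambda$ and its block $U$, and let $\mathcal C$ be the class containing $F_k$. Let $P_{\mathcal C}$ and $F_{\mathcal C}$ be the sums of its true members and of its candidate members. Put $q(z)=P(z)/F(z)$, so that (1) says $\|P-qF\|\le\zeta^{C+1}$. Pairing with $g_z$ gives
$$\sum_{z\text{ consistent with }\Lambda}\big|P_{\mathcal C}(z)-q(z)F_{\mathcal C}(z)\big|\le3\zeta .$$
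By the merging property, there are constants $A\ge0$ and $A'\ge1$ such that, on $\Lambda$, the functions $P_{\mathcal C}$ and $F_{\mathcal C}$ are within a factor $e^{\zeta}$ of $AF_k$ and $A'F_k$. Both $P_{\mathcal C}$ and $qF_{\mathcal C}$ have mass at most one. Hence
$$\sum_{x\in\Lambda}|A/A'-q(z)|\,F_k(x)=O(\zeta).$$
Moreover, $\mu_k-qF_k=(P-qF)F_k/F$ has norm at most $\zeta$.

**Across subcubes.** Let $X$ be the set of spins fixed in the partition. Summing over the boundedly many subcubes gives a function $a(x_X)$ with $\|\mu_k-a\hat P_k\|=O(\zeta)$. Applying (1) to the block $X$ gives a function $a'$ of the spins outside $X$ with $\|\mu_k-a'\hat P_k\|\le\zeta$. Thus $\mathbb E_{\hat P_k}|a-a'|=O(\zeta)$.

Under $\hat P_k$, every value of $x_X$ has probability $\Omega(1)$ given the other spins. Therefore any two values of $a$ differ by $O(\zeta)$. So $\mu_k$ is within $O(\zeta)$ of a constant multiple of $\hat P_k$. Comparing total masses shows that the constant is $\hat\pi_k+O(\zeta)$. ∎

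## C Proofs for Section 4

### C.1 Proof of Theorem 2

**Existence of forecasts.** We claim that for every real function $q$ on $\{\pm1\}^S$, some forecast satisfies
$$\sum_yq(y)\,r_B(y)\overline{r_{B'}(y)}=0\quad\text{for all distinct siblings }B,B'.\tag{5}$$
By conjugation, it suffices to treat $B'$ to the left of $B$. Assign that equation to the rightmost leaf of $B$. A leaf lies in $K$ nonroot blocks, each with at most $K$ siblings to its left, so it receives at most $K^2$ equations.

Process the leaves from left to right. When a leaf is reached, all other variables in its equations have been chosen. The equations are homogeneous linear in each of its $K^2$ vectors $(u_i,v_i)$. Fact 5 gives a solution, which we normalize.

**Training.** Take a net $\mathcal N$ of $\xi^{-O(1)}$ forecasts, fine enough that rounding to it changes each $e^{-\hat Q}r_B\overline{r_{B'}}$ by at most $\xi$. A *test* is a tuple $e=(f_0,A,B,B',\vartheta)$ with $f_0\in\mathcal N$ and $\vartheta^4=1$. Its gain is
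$$g_e(f,x)=\mathbf 1\{f=f_0\}\Big(\operatorname{Re}\big(\vartheta z^Ae^{-\hat Q}r_B\overline{r_{B'}}\big)-\xi\Big).$$
There are polynomially many tests. Fix $z$ and a distribution of $y$. By (5), applied to this distribution times $e^{-\hat Q}$, some $f\in\mathcal N$ makes every expected gain nonpositive.

By the minimax theorem, for any distribution $w$ on tests and any $z$, there is a distribution on $\mathcal N$ whose $w$-average gain is nonpositive for every $y$. A linear program finds it, so $w$ defines a forecaster.

Run Hedge on the tests. In each round, use the forecaster defined by the current weights, draw a fresh sample, and feed Hedge the gains averaged over the forecast. Let the final forecaster use a uniformly random round. By Fact 1 and Azuma's inequality, after polynomially many rounds every test has expected gain at most $\xi/|\mathcal N|$. Hence
$$\Big|\mathbb E\big[\mathbf 1\{f=f_0\}z^Ae^{-\hat Q}r_B\overline{r_{B'}}\big]\Big|\le\sqrt2\,\xi\big(\Pr[f=f_0]+1/|\mathcal N|\big).$$
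Summing over $f_0$ proves (2).

**Orthogonality.** Since $S$ is independent in $\Delta$, all components have the same quadratic form $Q$ on $S$. Consider a guess with $\|\hat Q-Q\|_1\le\xi$. Let $a_{l,i}(z)\in[-\lambda,\lambda]$ be $\theta_{l,i}$ with the terms from $S$ removed, and put
$$\rho_{l,i}=u_i\tanh a_{l,i}-v_i,\qquad\rho_{l,B}=\prod_{i\in B}\rho_{l,i}.$$
Given $z$, the forecast is independent of $(y,L)$. Given also $L=l$, the weight $e^{-Q}$ turns the law of $y$ into a multiple $w_l(z)=\Theta(1)$ of the product distribution with means $\tanh a_{l,i}$.

A monomial of degree at most $d$ in the $a_{l,i}$ is a polynomial in $z$ of degree at most $d$ and bounded $\ell_1$-norm. So (2) gives, for distinct siblings,
$$\mathbb E\big[\Phi\,w_L\,\rho_{L,B}\,\overline{\rho_{L,B'}}\big]=O(\xi).\tag{6}$$
Here $\Phi$ is any polynomial of degree at most $d$ in all the $a_{l,i}$ whose coefficients are bounded functions of $f$.

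**Polynomial surrogates.** Write $\rho_i(a)=u_i\tanh a-v_i$. By the minimality of $b_i^\circ$,
$$|u_i|\,|\tanh a-\tanh b_i^\circ|\le2|\rho_i(a)|\qquad(|a|\le\lambda).\tag{7}$$
The secant slope $(\tanh a-\tanh b)/(a-b)$ is continuous and positive on $[-\lambda,\lambda]^2$. So a fixed polynomial $\chi(a,b)$ approximates it to any prescribed constant relative error. Define
$$\tilde\rho_{l,i}=\rho_i(b_i^\circ)+u_i(a_{l,i}-b_i^\circ)\chi(a_{l,i},b_i^\circ),\qquad\tilde\rho_{l,B}=\prod_{i\in B}\tilde\rho_{l,i}.$$
By (7), we can choose $\chi$, depending only on $K$ and $\lambda$, so that every block satisfies
$$|\tilde\rho_{l,B}-\rho_{l,B}|^2\le\frac{|\rho_{l,B}|^2}{4(K+1)}.\tag{8}$$
In particular, $|\tilde\rho_{l,B}|$ and $|\rho_{l,B}|$ are within a factor of two. We take $d$ large enough for the polynomials used below.

**Main claim.** Call a quantity *small* if it is $O(\xi^c)$ for a constant $c>0$. We claim that for every nonempty $I\subseteq[K]$ and every block $V$ at level $|I|-1$,
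$$\mathbb E\Big[\mathbf 1\{L\in I\}\prod_{l\in I}|\rho_{l,V}|\Big]\ \text{ is small}.\tag{9}$$
We use downward induction on $|I|$. Put
$$W=\prod_{l\in I}|\tilde\rho_{l,V}|^2,\qquad\langle X\rangle=\mathbb E\big[\mathbf 1\{L\in I\}\,w_LWX\big].$$
For a child $B$ of $V$ we have $W\lesssim\prod_{l\in I}|\rho_{l,B}|$. If $l\notin I$, the claim for $I\cup\{l\}$ and $B$ shows that $\mathbb E[\mathbf 1\{L=l\}W|\rho_{l,B}|]$ is small. When $I=[K]$ there is no such $l$. In either case, (6) shows that
$$\big\langle\Phi\,\rho_{L,B}\overline{\rho_{L,B'}}\big\rangle\ \text{ is small}\tag{10}$$
for distinct children $B,B'$, whenever $W\Phi$ has degree at most $d$.

Consider the $|I|\times(K+1)$ matrix $(\tilde\rho_{l,B})$, whose columns are the children of $V$. Let $T_r$ be the sum of $\langle|D|^2\rangle$ over its $r\times r$ minors $D$. Thus $T_{|I|+1}=0$ and $T_0=\langle1\rangle$. We show that $T_r$ is small whenever $T_{r+1}$ is.

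Fix $r\le|I|$ rows and $r+1$ columns. Let $D_B$ be the signed $r\times r$ minor that omits column $B$. For $L\in I$, Laplace expansion shows that $\sum_BD_B\tilde\rho_{L,B}$ is either zero or, up to sign, an $(r+1)\times(r+1)$ minor. By (8) and Cauchy–Schwarz,
$$\Big|\sum_BD_B\rho_{L,B}\Big|^2\le2\Big|\sum_BD_B\tilde\rho_{L,B}\Big|^2+\frac12\sum_B|D_B\rho_{L,B}|^2 .$$
Apply $\langle\cdot\rangle$ and expand the left side. Its off-diagonal terms are small by (10) with $\Phi=D_B\overline{D_{B'}}$. Its diagonal terms sum to $\sum_B\langle|D_B\rho_{L,B}|^2\rangle$. Therefore
$$\sum_B\big\langle|D_B\rho_{L,B}|^2\big\rangle\le4T_{r+1}+\text{small}.$$
For $L\in I$ we have $W\lesssim|\rho_{L,B}|^2$, and $D_B$ is bounded. Hence
$$\langle|D_B|^2\rangle\lesssim\mathbb E\big[\mathbf 1\{L\in I\}W^2|D_B|^2\big]^{1/2}\lesssim\big\langle|D_B\rho_{L,B}|^2\big\rangle^{1/2}.$$
Every $r\times r$ minor occurs as some $D_B$, because there are $K+1>r$ columns. So $T_r$ is small. After at most $K+1$ steps, $T_0$ is small, and (9) follows from (8) and Cauchy–Schwarz.

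**Conclusion.** For $I=\{k\}$, the claim says that $\mathbb E\big[\mathbf 1\{L=k\}\prod_{i\in S}|\rho_{k,i}|\big]$ is small.

We also have $|a_{k,i}-b_i^\circ|\lesssim|\rho_{k,i}|$. This is immediate if $|\rho_{k,i}|\ge1/2$. Otherwise $1\le|u_i|+|v_i|\le2|u_i|+1/2$, so $|u_i|\ge1/4$ and (7) applies.

Take $\xi$ to be a sufficiently high constant power of $\eta$. By Markov's inequality, with probability at least $1/2$ given $L=k$, some $i\in S$ has $|b_i(x)-\theta_{k,i}(x)|\le\eta$. Averaging over the $s$ vertices completes the proof. ∎

### C.2 Proof of Lemma 3

Call a query to $b$ at $x$ *good* if its answer is within $\eta$ of $\theta(x)$, and let $\varphi(x)$ be the probability of this event. All queries use independent randomness.

**Short lists for single coefficients.** Put $\varphi_j(x)=\varphi(x^j)$. Then $\mathbb E_P\varphi_j\ge\alpha_1:=e^{-2\lambda}\alpha$. Let $T_0$ be a maximal set such that $\mathbb E[\varphi_j\varphi_{j'}]<\alpha_1^2/2$ for all distinct $j,j'\in T_0$. Then
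$$|T_0|^2\alpha_1^2\le\mathbb E\Big(\sum_{j\in T_0}\varphi_j\Big)^2\le|T_0|+|T_0|^2\alpha_1^2/2,$$
so $|T_0|\le2/\alpha_1^2$.

Write $c_j$ for the coefficient of $x_j$ in $\theta$. Guess $T_0$, the coefficients on $T_0$, and the constant term of $\theta$, each number to within $\eta$. By maximality, every $j\notin T_0$ has a $j'\in T_0$ for which the queries at $x^j$ and $x^{j'}$ are both good with probability at least $\alpha_1^2/2$. In that event,
$$\tfrac12x_j\big(b(x^{j'})-b(x^j)\big)+\hat c_{j'}x_jx_{j'}$$
is within $2\eta$ of $c_j$.

Keep each point of $\eta\mathbb Z$ that, for some $j'\in T_0$, is within $3\eta$ of this statistic on at least an $\alpha_1^2/4$ fraction of the samples. This gives each coordinate a list of bounded size $M$ containing a value within $\eta$ of $c_j$.

**Separating the values.** Let $t$ be a constant chosen below, and put $\Gamma=8t$. For each coordinate there is an index $0\le r\le M^2$ such that no distance between its listed values lies in $(\eta\Gamma^r,\eta\Gamma^{r+1}]$. Keep a maximal subset of values at mutual distance greater than $\eta\Gamma^r$. With $\beta=2\eta\Gamma^r$, one kept value is within $\beta$ of $c_j$, and distinct kept values differ by more than $4t\beta$.

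Group the coordinates by $r$. There are boundedly many groups, so it suffices to find a polynomial-size list for each group and take their product. Fix one group.

**Resampling a block.** Let $T$ be a set of $t$ coordinates in the group, and write $y=x_T$. We claim that some set $X$ of boundedly many outside spins satisfies
$$\mathsf H(y\mid x_X)\le\mathsf H(y\mid z)+\log K+1,$$
where $\mathsf H$ is entropy under $P$.

For each $k$ and each $i\in T$, apply Maurey's sampling argument to the part of $\theta_{k,i}$ that comes from outside $T$. An average of $m$ terms, drawn in proportion to their absolute coefficients, approximates it with $L^1(P_k)$ error at most $\lambda/\sqrt m$ for some draw. Using these approximate fields changes the conditional log-likelihood of $y$ by at most $2t\lambda/\sqrt m$ in expectation. This is at most $1$ for $m=\lceil4t^2\lambda^2\rceil$. Let $X$ collect all the spins used. Then $\mathsf H(y\mid x_X,L)\le\mathsf H(y\mid z,L)+1$, and the claim follows from $\mathsf H(L)\le\log K$.

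Search all sets of this size, estimating entropies to within $1/2$. This finds an $X$ for which $\nu(y,z)=P(z)P(y\mid x_X)$ satisfies $\mathrm{KL}(P\|\nu)\le\log K+2$. By data processing, $\mathrm{KL}(P\|\nu)\ge\alpha\log(1/\mathbb E_\nu\varphi)-\log2$. So
$$\mathbb E_\nu\varphi\ge\alpha_2:=e^{-(\log K+3)/\alpha},$$
and this bound does not depend on $t$.

Draw $z\sim P$, and draw $y,y'$ independently from $P(\cdot\mid x_X)$ by rejection sampling. By Jensen's inequality, the queries at $(y,z)$ and $(y',z)$ are both good with probability at least $\alpha_2^2$.

**Testing patterns.** For a choice $v$ of kept values on $T$, estimate
$$p_T(v)=\Pr\big[\,|b(y,z)-b(y',z)-v\cdot(y-y')|\le4t\beta\,\big]$$
to within $\alpha_2^2/4$. Accept $v$ if the estimate is at least $\alpha_2^2/2$. The correct values are accepted, because their discrepancy is at most $2\eta+2t\beta$ when both queries are good.

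Suppose the accepted patterns shatter $T$. The $2^t$ patterns involved then have average $p_T$ at least $\alpha_2^2/4$. On the other hand, fix the samples and the answers, and let $q$ be the Hamming distance between $y$ and $y'$. Switching the value at any of these $q$ coordinates changes $v\cdot(y-y')$ by more than $8t\beta$. By Fact 2, the average of $p_T$ is at most $\mathbb E(q+1)^{-1/2}$.

The variable $q$ stochastically dominates $\mathrm{Bin}(t,p_0)$. Choose $t$ so that this bound is below $\alpha_2^2/4$. Then no $T$ is shattered.

**Prefix search.** Process the coordinates of the group in order, keeping every assignment whose restriction to each $t$-subset is accepted. By Fact 3, at most $(nM^2)^t$ assignments survive at any stage. The correct assignment always survives, and each of its coefficients has error $O(\eta)$. ∎

### C.3 Proof of Lemma 4

Apply Lemma 2 to $H_1,\dots,H_K$ and $E$, with $\zeta$ a small constant multiple of $\sigma^2/n^4$. Take $\eta'=\zeta^{C+1}$. Guess the subcubes, their blocks and their classes. The blocks avoid $E$, so we can also guess from the list all local fields on them, for all components. These determine conditional distributions $\hat p_l(\cdot\mid z)$ within $O(\eta')$ of $p_l(\cdot\mid z)$ in total variation, for every $z$.

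**Expectations under one component.** Fix $k$ and a subcube $\Lambda$, and let $\mathcal C$ be the class of $k$. Given $z$, a linear program finds a function $g_z$, bounded by $\zeta^{-C}$, that minimizes the largest isolation error with respect to the $\hat p_l$. By Lemma 2, its error with respect to the true $p_l$ is $O(\zeta)$.

For a bounded function $\psi$, put $\bar\psi(z)=\sum_y\hat p_k(y\mid z)\psi(y,z)$. Isolation and then merging give
$$\mathbb E_P\big[\mathbf 1_\Lambda\,g_z(y)\,\bar\psi(z)\big]=m_\Lambda\,\mathbb E_{P_k}[\psi\mid\Lambda]+O(\zeta),\qquad m_\Lambda=\sum_{l\in\mathcal C}\pi_lP_l(\Lambda).$$
The left side can be estimated to within $\zeta$ from polynomially many samples. Guess the numbers $P_k(\Lambda)/m_\Lambda\in[0,1/\pi_*]$ to within $\zeta$, multiply by them, and sum over $\Lambda$. This estimates $\mathbb E_{P_k}\psi$ to within $O(\zeta)$. The guesses do not depend on $\psi$.

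**Regression.** For each $i\in[n]$, minimize
$$\mathbb E_{P_k}\log\big(1+e^{-2x_i\theta(x)}\big)$$
over affine functions $\theta$ of the other spins with $\|\theta\|_1\le\lambda$. The objective is convex, and we can estimate each coordinate of its gradient to within $O(\zeta)$. Projected gradient descent therefore reaches excess loss $O(\zeta)$ in polynomial time.

The gradient vanishes at $\theta_{k,i}$, and the logistic loss is strongly convex on bounded intervals. So $u=\hat\theta-\theta_{k,i}$ satisfies $\mathbb E_{P_k}u^2=O(\zeta)$. Conditioning on all spins except $j$ shows that the coefficient of $x_j$ in $u$ is $O(\sqrt\zeta)$. The constant term is then $O(n\sqrt\zeta)$.

The fitted fields thus determine $H_k$, up to its constant term, with $\ell_1$-error $O(n^2\sqrt\zeta)\le\sigma/2$. The constant term of $\log(\pi_kP_k)$ is $O(n)$, and we guess it to within $\sigma/2$. This gives $F_k$ with $|\log F_k-\log(\pi_kP_k)|\le\sigma$, and hence $|\log F-\log P|\le\sigma$. Finally, discard all candidates of width greater than $\lambda+1$. The correct candidate remains. ∎

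### C.4 Proof of Theorem 3

Let $C$ be the constant of Theorem 1, and let $\zeta$ be a small constant multiple of $\varepsilon/n$. Put
$$\kappa=\zeta^{C+1},\qquad\sigma=\frac{\kappa^2}{10(n+1)^C}.$$
Take $\eta'$ from Lemma 4, and let $\eta$ be a small constant multiple of $\eta'/n$. All these parameters are at least a fixed power of $\varepsilon/n$.

Run Step 1 for every $S$ and $\hat Q$, and apply Lemma 3 to every predictor with $\alpha=\pi_*/(2s)$. Let $E_k$ be the set of vertices $i$ for which the combined list contains no $\eta'$-approximation of $\theta_{k,i}$.

By Theorem 2 and Lemma 3, $E_k$ contains no independent set of $\Delta$ of size $s$. By Assumption 1, it contains no clique of size $\omega+1$. Ramsey's theorem gives $|E_k|<\binom{s+\omega-1}{\omega}$. So Lemma 4 applies with $E=\bigcup_kE_k$, and some candidate satisfies $|\log F-\log P|\le\sigma$.

The score (3) of a candidate exceeds that of $P$ by
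$$\sum_{|U|\le C}\mathrm{KL}\big(P\,\big\|\,P(z)F(y\mid z)\big).$$
For the good candidate, this excess is at most $2\sigma(n+1)^C=\kappa^2/5$. Each loss in (3) is bounded, so all scores can be estimated to within $\kappa^2/10$ in polynomial time. The selected candidate therefore has excess at most $\kappa^2/2$. Each term of the sum is nonnegative, so Pinsker's inequality gives (1) for every block.

Theorem 1 now bounds the total variation error by $O(\zeta)$. Estimating the weights $\hat\pi_k$ from one common sample adds $O(\zeta)$ and keeps their sum equal to one. The total error is at most $\varepsilon$.

The algorithm makes polynomially many estimates, each from fresh samples. A union bound gives success probability at least $0.99$ with $(n/\varepsilon)^{O(1)}$ samples and time. ∎
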